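\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dto}{\stackrel{d}{\to}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Spacings Around an Order Statistic: A Short Proof]{A Short Proof of the Limit Theorems for Spacings Around an Order Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nagaraja, Bharath and Zhang showed that a fixed number of normalized spacings adjacent to a central or an intermediate order statistic $X_{k:n}$ are asymptotically i.i.d.\ exponential and independent of the normalized $X_{k:n}$. The central case needs local smoothness of the parent at its $p$th quantile and, for the joint limit with $X_{k:n}$, that $k=np+o(\sqrt n)$. The intermediate case needs a von Mises condition. Under the same hypotheses we give one short proof for both cases. It uses the strong law and the central limit theorem for i.i.d.\ exponentials, and a single differential inequality that covers all three von Mises conditions. It uses no joint densities, no regular variation, and no earlier limit theorem for order statistics. We also rederive their limit theorems for extreme spacings from a parent in a domain of maximal attraction.
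\end{abstract}
\maketitle

\section{Introduction}
Consider $n$ independent observations from a continuous cdf $F$, arranged as $X_{1:n}\le\cdots\le X_{n:n}$. Select a rank $k=k(n)$, fix positive integers $r$ and $s$, and let
\[
D_{j,n}=X_{k+j:n}-X_{k+j-1:n},\qquad \mathbf D_n=(D_{1-s,n},\ldots,D_{r,n}).
\]
Thus $\mathbf D_n$ lists the $s$ spacings below $X_{k:n}$ and the $r$ spacings above it. The rank is (i) central if $k/n\to p\in(0,1)$; (ii) upper intermediate if $k/n\to1$ and $n-k\to\infty$; (iii) upper extreme if $n-k$ is fixed. The main result of Nagaraja et al.\ (2015), contained in their Theorems 1--3, concerns (i) and (ii). Under the conditions recalled in Sections 3 and 4, the normalized $\mathbf D_n$ converges to a vector of i.i.d.\ exponential random variables (rvs), independent of the normal limit of $X_{k:n}$. Our purpose is to simplify its proof.

The original proof has one density calculation for each case. The central one involves Stirling's formula. The intermediate one splits the joint pdf into five factors, whose limits rest on a local limit theorem of Falk (1989), an estimate taken from inside Falk's proof, and a theorem of Smirnov (1967). For an intermediate $X_{k:n}$ by itself, de Haan and Ferreira (2006, Sec.\ 2.2) have a shorter route through uniform order statistics; it relies on regular variation and Potter's inequalities.

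We also start from uniform order statistics. We write them as ratios of exponential sums and linearize the quantile function, two classical devices (see Pyke, 1965). Two choices keep the argument short. First, the exponentials are numbered outward from rank $k$. Each normalized spacing then converges almost surely to one of them, and independence follows because finitely many summands do not affect a central limit. Second, every von Mises condition says that $f\sim(1-F)/g$ for a function $g$ with bounded derivative. One integration then shows that the pdf $f$ is nearly constant wherever $1-F$ is, and this is all that the linearization requires.

Section 2 contains the probabilistic argument and reduces both cases to one deterministic condition. That condition is verified for central ranks in Section 3 and for intermediate ranks in Section 4, which completes the proof of the main result. Section 5 treats extreme ranks, and Section 6 has some closing comments.

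Throughout, $\Fb=1-F$, $x_u=Q(u)=\inf\{x:F(x)\ge u\}$ for $0<u<1$, and $x_1=\sup\{x:F(x)<1\}$. Continuity of $F$ gives $F(Q(u))=u$. The rvs $Z_j$, $j\in\mathbb Z$, are i.i.d.\ standard exponential, $\mathbf Z=(Z_{1-s},\ldots,Z_r)$, and $N$ is a standard normal rv independent of the $Z_j$'s. We write $y_n\sim z_n$ when $y_n/z_n\to1$.

\section{Preliminaries}
In this section $k/n\to p\in(0,1]$ and $n-k\to\infty$. Put $p_n=p$ if $p<1$ and $p_n=k/n$ if $p=1$, and let $\sigma_n=\sqrt{np_n(1-p_n)}$. In either case
\begin{equation}\label{ranks}
np_n\sim k,\qquad n(1-p_n)\sim n-k,\qquad \sigma_n\to\infty .
\end{equation}

\subsection{The Uniform Parent}
The first $n$ partial sums of $n+1$ i.i.d.\ exponentials, divided by their total, are distributed as the order statistics of $n$ standard uniform rvs (Reiss, 1989, Corollary 1.6.9). Set
\[
A_n=Z_{1-k}+\cdots+Z_0,\qquad B_n=Z_1+\cdots+Z_{n+1-k},\qquad T_n=A_n+B_n .
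\]
The theorems concern only the distribution of the sample for each $n$, so we may take
\begin{equation}\label{rep}
U_{k+j:n}=\frac{Z_{1-k}+\cdots+Z_j}{T_n},\qquad X_{k+j:n}=Q(U_{k+j:n}),\qquad 1-k\le j\le n-k .
\end{equation}

\begin{lemma}\label{unif}
{\rm (a)} Almost surely, for every integer $j$,
\[
n(U_{k+j:n}-U_{k+j-1:n})\to Z_j\qquad\mbox{and}\qquad 1-U_{k+j:n}\sim1-p_n .
\]
{\rm (b)} If $k-np_n=o(\sigma_n)$, then $\big(n(U_{k:n}-p_n)/\sigma_n,\ \mathbf Z\big)\dto(N,\mathbf Z)$.
\end{lemma}

\begin{proof}
(a) By the strong law, $A_n\sim k$ and $B_n\sim n-k$, so $T_n\sim n$. The spacing equals $Z_j/T_n$, which gives the first claim. The sum $T_n(1-U_{k+j:n})$ differs from $B_n$ by $|j|$ terms that do not depend on $n$, and (\ref{ranks}) gives the second.

(b) We have $T_n/n\to1$ and
\[
\frac{T_n}{n}\cdot\frac{n(U_{k:n}-p_n)}{\sigma_n}=\frac{1-p_n}{\sigma_n}A_n-\frac{p_n}{\sigma_n}B_n .
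\]
Delete $Z_{1-s},\ldots,Z_r$ from the sums on the right and call the result $V_n$. The change is at most $(Z_{1-s}+\cdots+Z_r)/\sigma_n\to0$, and $V_n$ is independent of $\mathbf Z$. Its mean is $(k-np_n+O(1))/\sigma_n\to0$. Its two terms are independent, and by (\ref{ranks}) their variances tend to $1-p$ and $p$. The central limit theorem, applied to each of the two sums, gives $V_n\dto N$. Slutsky's theorem completes the proof.
\end{proof}

\subsection{Arbitrary Parent}
Let $a_n=Q(p_n)$ and $c_n=1/\{nf(a_n)\}$, where $f(a_n)$ is the pdf or the derivative of $F$ at $a_n$. We shall need only the following property:
\begin{equation}\label{L}
\frac{v_n-u_n}{Q(v_n)-Q(u_n)}\sim f(a_n)\quad\mbox{whenever $u_n\ne v_n$ and $1-u_n\sim1-v_n\sim1-p_n$.}
\end{equation}
Where $F$ has a pdf, the left side is an average of it, because
\begin{equation}\label{avg}
v-u=\int_{Q(u)}^{Q(v)}f(x)\,dx .
\end{equation}
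For $t\ge0$, let $K_n^+(t)$ and $K_n^-(t)$ count the observations in $(X_{k:n},X_{k:n}+tc_n]$ and $[X_{k:n}-tc_n,X_{k:n})$, respectively.

\begin{lemma}\label{transfer}
Assume {\rm(\ref{L})}. Then $\mathbf D_n/c_n\dto\mathbf Z$, and $(K_n^+,K_n^-)$ converges weakly to a pair of independent unit rate Poisson processes. If also $k-np_n=o(\sigma_n)$, then
\[
\left(\frac{X_{k:n}-a_n}{c_n\sigma_n},\ \frac{\mathbf D_n}{c_n}\right)\dto(N,\mathbf Z).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{unif}(a), on almost every sample path we can apply (\ref{L}) to the pairs $(U_{k+j-1:n},U_{k+j:n})$ and $(p_n,U_{k:n})$. This gives
\[
\frac{D_{j,n}}{c_n}\sim n(U_{k+j:n}-U_{k+j-1:n})\to Z_j,\qquad \frac{X_{k:n}-a_n}{c_n}\sim n(U_{k:n}-p_n).
\]
The joint limit follows from Lemma \ref{unif}(b) and Slutsky's theorem. Further, for each $j\ge1$ the $j$th jump times of $K_n^+$ and $K_n^-$ converge almost surely to $Z_1+\cdots+Z_j$ and $Z_0+\cdots+Z_{1-j}$. These are the jump times of two independent unit rate Poisson processes. They increase strictly to infinity, so the paths converge in the Skorokhod topology.
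\end{proof}

\section{The Central Case}
\subsection{Joint Distribution of the Order Statistic and Spacings}
Fix $p\in(0,1)$. The hypotheses of Nagaraja et al.\ (2015) are built from three conditions:
\begin{gather}
\mbox{$F$ has a pdf $f$ near $x_p$, continuous at $x_p$, with $0<f(x_p)<\infty$;}\label{C1}\\
\lim_{(u,h)\to(p,0+)}\frac{Q(u+h)-Q(u)}{Q(p+h)-Q(p)}=1;\label{C2}\\
\lim_{h\to0}\frac{|Q(p+h)-Q(p)|}{|h|^\theta}=M\in(0,\infty)\quad\mbox{for some }\theta>0.\label{C3}
\end{gather}

\begin{theorem}\label{central}
Let $k/n\to p\in(0,1)$. Assume {\rm(i)} condition {\rm(\ref{C1})}; or {\rm(ii)} condition {\rm(\ref{C2})} and that $F$ has a finite positive derivative $f(x_p)$ at $x_p$; or {\rm(iii)} conditions {\rm(\ref{C2})} and {\rm(\ref{C3})}. Under {\rm(iii)}, necessarily $\theta=1$ and $F$ has derivative $f(x_p)=1/M$ at $x_p$. In all three cases the following hold.
\begin{itemize}
\item[(a)] $nf(x_p)\mathbf D_n\dto\mathbf Z$, and $K_n^+$ and $K_n^-$ converge weakly to independent unit rate Poisson processes.
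\item[(b)] If $k=np+o(\sqrt n)$, then
\[
\left(\frac{\sqrt n\,f(x_p)(X_{k:n}-x_p)}{\sqrt{p(1-p)}},\ nf(x_p)\mathbf D_n\right)\dto(N,\mathbf Z).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{transfer} it suffices to check (\ref{L}), which now says that $Q(v)-Q(u)\sim(v-u)/f(x_p)$ as $u,v\to p$ with $u<v$.

Under (i), $F$ increases strictly near $x_p$, so $Q(u),Q(v)\to x_p$ and (\ref{avg}) gives the claim. Under (ii), the inverse function rule gives $Q'(p)=1/f(x_p)$, and then by (\ref{C2}),
\[
Q(v)-Q(u)\sim Q(p+v-u)-Q(p)\sim(v-u)/f(x_p).
\]
Under (iii), take $u=p+h$ in (\ref{C2}) to get $Q(p+2h)-Q(p)\sim2\{Q(p+h)-Q(p)\}$. Comparison with (\ref{C3}) yields $2^\theta=2$, so $\theta=1$ and $Q'(p)=M$. For $\varepsilon>0$ and small $|t|$, the point $x_p+Mt$ therefore lies between the two points $Q(p+(1\pm\varepsilon)t)$. Applying $F$ shows that $F'(x_p)=1/M$, and we are in case (ii).
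\end{proof}

\subsection{Remarks - The Central Case}
Theorem \ref{central} contains Theorems 1 and 2 of Nagaraja et al.\ (2015). Part (b) of each of those results is stated under (iii) for a general $\theta$. Since only $\theta=1$ can occur, those parts follow on writing $1/M$ for $f(x_p)$ and, in the joint limit, taking the absolute value of the first coordinate.

Siddiqui (1960) obtained the asymptotic independence of $X_{k:n}$, $X_{k:n}-X_{k-s:n}$ and $X_{k+r:n}-X_{k:n}$ for smoother parents. The passage from uniform to general central spacings, including the use of (\ref{C2}) in case (ii), is that of Nagaraja et al.\ (2015, Sec.\ 3); the saving here is that Lemma \ref{unif} replaces their density calculation. Firmin (2026) combines an exponential representation with (\ref{avg}) to study spacings next to a fixed point.

\section{The Intermediate Case}
\subsection{Joint Distribution under the Von Mises Conditions}
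Suppose $F$ is absolutely continuous with pdf $f$ in a left neighborhood of $x_1$. Let $m(x)=\int_x^{x_1}\Fb(t)\,dt/\Fb(x)$ be the mean residual life. The von Mises conditions, in the form used by Falk (1989), are that as $x\uparrow x_1$,
\begin{gather}
x_1=\infty\quad\mbox{and}\quad xf(x)/\Fb(x)\to\alpha\in(0,\infty);\label{V1}\\
x_1<\infty\quad\mbox{and}\quad (x_1-x)f(x)/\Fb(x)\to\alpha\in(0,\infty);\label{V2}\\
m(x)<\infty\quad\mbox{and}\quad m(x)f(x)/\Fb(x)\to1.\label{V3}
\end{gather}
We do not assume that $f$ is continuous.

\begin{lemma}\label{flat}
Assume one of {\rm(\ref{V1})--(\ref{V3})}. If $y_n$ and $z_n$ tend to $x_1$ from below and $\Fb(y_n)\sim\Fb(z_n)$, then $f(y_n)\sim f(z_n)$.
\end{lemma}

\begin{proof}
Let $g(x)$ be $x/\alpha$, $(x_1-x)/\alpha$ or $m(x)$, respectively, so that $f\sim\Fb/g$. Near $x_1$, the function $g$ is positive and locally absolutely continuous, with $|g'|\le C$ almost everywhere for some constant $C$. In the third case this holds because the quotient rule gives $m'=mf/\Fb-1$. Hence $|g'|/g\le2Cf/\Fb$ almost everywhere near $x_1$. Integrating between $y_n$ and $z_n$, we get for large $n$
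\begin{equation}\label{key}
\left|\log\frac{g(y_n)}{g(z_n)}\right|\le2C\left|\log\frac{\Fb(y_n)}{\Fb(z_n)}\right|\to0 .
\end{equation}
Thus $g(y_n)\sim g(z_n)$, and the claim follows from $f\sim\Fb/g$.
\end{proof}

\begin{theorem}\label{inter}
Assume one of {\rm(\ref{V1})--(\ref{V3})}, and let $k/n\to1$ and $n-k\to\infty$. With $a_n=Q(k/n)$ and $c_n=1/\{nf(a_n)\}$,
\[
\left(\frac{X_{k:n}-a_n}{c_n\sqrt{n-k}},\ \frac{\mathbf D_n}{c_n}\right)\dto(N,\mathbf Z),
\]
and $K_n^+$ and $K_n^-$ converge weakly to independent unit rate Poisson processes.
\end{theorem}

\begin{proof}
Take $u_n$ and $v_n$ as in (\ref{L}), and any $z_n$ between $Q(u_n)$ and $Q(v_n)$. Then $\Fb(z_n)\sim1-p_n=\Fb(a_n)\to0$, so $f(z_n)\sim f(a_n)$ by Lemma \ref{flat}. Since the $z_n$ are arbitrary, $f/f(a_n)\to1$ uniformly between $Q(u_n)$ and $Q(v_n)$, and (\ref{avg}) gives (\ref{L}). Now apply Lemma \ref{transfer}, noting that $k-np_n=0$ and $\sigma_n\sim\sqrt{n-k}$.
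\end{proof}

\subsection{Remarks - The Intermediate Case}
Theorem \ref{inter} is Theorem 3 of Nagaraja et al.\ (2015), where the first spacing is printed with its sign reversed. The normal limit of the first coordinate is due to Falk (1989). The density method also yields convergence in total variation, through Scheff\'e's lemma; this is not part of the statement of Nagaraja et al., and we do not claim it.

The conclusion of Lemma \ref{flat} is not new. It follows from the regular variation of $u\mapsto f(Q(1-u))$ under the von Mises conditions, and a local version appears in Falk's proof. The function $g$ is the familiar auxiliary function of extreme value theory (see de Haan and Ferreira, 2006, Ch.\ 1). Inequality (\ref{key}) is modeled on Lemma 1 of Cs\"org\H{o} and R\'ev\'esz (1978), who integrate a bound on the logarithmic derivative of $f(Q(u))$ and so need a differentiable $f$. Applying their step to $g$ in place of $f$ avoids that requirement.

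\section{The Upper Extreme Case}
\subsection{The Three Domains}
Now let $a_n$ and $b_n>0$ denote constants for which $F^n(a_n+b_nx)\to G(x)$. Here $G$ is one of the standard extreme value cdfs,
\[
G_{1;\alpha}(x)=e^{-x^{-\alpha}}\ (x>0),\qquad G_{2;\alpha}(x)=e^{-(-x)^{\alpha}}\ (x<0),\qquad G_3(x)=e^{-e^{-x}},
\]
with $\alpha>0$. Put $S_i=Z_1+\cdots+Z_i$ and define $W_i$ by $-\log G(W_i)=S_i$. Thus $W_i$ is $S_i^{-1/\alpha}$, $-S_i^{1/\alpha}$ or $-\log S_i$, respectively. Write $Y_i=W_i-W_{i+1}$.

\begin{theorem}\label{extreme}
If $F^n(a_n+b_nx)\to G(x)$, then jointly for any finite set of indices $i\ge1$,
\[
(X_{n+1-i:n}-a_n)/b_n\dto W_i,\qquad (X_{n+1-i:n}-X_{n-i:n})/b_n\dto Y_i .
\]
\begin{itemize}
\item[(a)] If $G=G_{2;1}$, then $Y_i=Z_{i+1}$ and $W_j=-(Z_1+\cdots+Z_j)$.
\item[(b)] If $G=G_3$, the rvs $E_i=iY_i$ are i.i.d.\ standard exponential and, with $\gamma$ denoting Euler's constant,
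\[
W_j=\sum_{i=j}^\infty\frac{E_i-1}{i}+\gamma-\sum_{i=1}^{j-1}\frac1i .
\]
\item[(c)] For every other $G$ and every $i\ge1$, no two of $Y_i$, $Y_{i+1}$ and $W_{i+1}$ are independent.
\end{itemize}
\end{theorem}

\begin{proof}
Number the exponentials from the top, so that $X_{n+1-i:n}=Q(1-S_i/S_{n+1})$. Then $n\Fb(X_{n+1-i:n})\to S_i=-\log G(W_i)$ almost surely. On the interval where $0<G<1$, taking logarithms in the hypothesis gives $n\Fb(a_n+b_nx)\to-\log G(x)$, a strictly decreasing function. So if $x<W_i<x'$ in that interval, then eventually $a_n+b_nx<X_{n+1-i:n}<a_n+b_nx'$. This proves the convergence, and (a) holds by definition.

Let $R_i=S_i/S_{i+1}$. By the beta--gamma property, $R_i$ has the Beta$(i,1)$ distribution and is independent of $S_{i+1}$. By induction $R_1,\ldots,R_l,S_{l+1}$ are independent for every $l$. In case (b), the $E_i=-\log R_i^{\,i}$ are therefore i.i.d.\ standard exponential. The series is obtained by letting $l\to\infty$ in $W_j=\sum_{i=j}^lE_i/i-\log S_{l+1}$, since $\sum_{i=1}^l1/i-\log S_{l+1}\to\gamma$ almost surely.

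For (c), let $\beta=-1/\alpha$ for $G_{1;\alpha}$ and $\beta=1/\alpha$ for $G_{2;\alpha}$, so that $\beta\notin\{0,1\}$. With $T=S_{i+1}$,
\[
Y_i=T^\beta\,|1-R_i^\beta|,\qquad Y_{i+1}=|\beta|\int_0^{Z_{i+2}}(T+z)^{\beta-1}\,dz,
\]
where $R_i$, $T$ and $Z_{i+2}$ are independent. Hence $\varphi(T)=E(e^{-Y_i}\mid T)$ and $\psi(T)=E(e^{-Y_{i+1}}\mid T)$ are strictly monotone in $T$. In particular, neither spacing is independent of $W_{i+1}$, which determines $T$. The two spacings are conditionally independent given $T$, so with $T'$ an independent copy of $T$,
\[
\mathrm{Cov}(e^{-Y_i},e^{-Y_{i+1}})=\tfrac12E\big[\{\varphi(T)-\varphi(T')\}\{\psi(T)-\psi(T')\}\big].
\]
The integrand is almost surely nonzero and of one sign, so the covariance is nonzero.
\end{proof}

\subsection{Remarks - The Extreme Case}
For fixed $n-k$, the normalized $X_{k:n}$ has limit $W_{n-k+1}$, and Theorem \ref{extreme} yields the limit laws in Theorems 4 and 5 of Nagaraja et al.\ (2015). They quote the representations of the $W_i$'s from Nagaraja (1982) and Hall (1978); see also Weissman (1978). The almost sure argument above is standard and appears, for example, in LePage et al.\ (1981). We have included it so that all three cases are proved from one representation.

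\section{Discussion}
\subsection{Counts of Observations}
The event $\{K_n^+(t)<j\}$ is the same as $\{D_{1,n}+\cdots+D_{j,n}>tc_n\}$, and similarly on the left. Each such event involves finitely many spacings, and $r$ and $s$ are arbitrary. Under the assumptions of Theorem \ref{central}(b) or Theorem \ref{inter}, any finite collection of these counts is therefore asymptotically independent of the normalized $X_{k:n}$.

\subsection{Concluding Remarks}
The proof of Theorem \ref{inter} is unchanged if $p_n=k/n$ is replaced by any level with $k-np_n=O(1)$. Applying it to the negated sample, with rank $n+1-k$ and level $1-k/n$, gives the result for $k\to\infty$ and $k/n\to0$ under a von Mises condition on the left tail, with $\sqrt k$ in place of $\sqrt{n-k}$.

The von Mises conditions enter only through Lemma \ref{flat}, whose proof does not use the particular form of $g$. Theorem \ref{inter} thus holds whenever $F$ has a pdf near $x_1$ with $f\sim\Fb/g$ for some positive Lipschitz function $g$, whether or not $g'$ has a limit.

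\end{document}
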